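# Writing Memristive Crossbar Arrays with Few Switch Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memristive crossbar array stores a matrix, which is rewritten by setting switches and applying voltages at the terminals. This paper asks how many different switch patterns this takes. We use the ideal flux-controlled model, with independently operated switches and a voltage source at every terminal. For an $m\times n$ array and an accuracy of $b$ bits, with $m,n,b$ all large, we show (1) that asymptotically $(1/m+1/n+1/b)^{-1}$ patterns are necessary and sufficient for all but a vanishing fraction of the targets, and (2) that every target can be written with at most $3/2+o(1)$ times this number. For $m=n=b$, a typical target thus takes about $n/3$ patterns, where the known diagonal scheme takes $n$. The upper bounds are existence results and do not come with an efficient algorithm.

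## I. INTRODUCTION

Much of the energy used by a digital computer goes into moving data between memory and processor. In-memory computing avoids this traffic by storing a matrix in the conductances of a circuit, see [1]. Memristors [2] suit this purpose, since their conductance can be changed by a voltage and persists once the voltage is removed.

The usual arrangement is a crossbar array, in which $mn$ memristors share only $m+n$ terminals. Heidema, van Waarde, and Besselink [3] studied such arrays with a switch at each memristor. They proved that some matrices cannot be written when all switches stay closed. They also gave a feedback controller for a single memristor, and observed that it writes the array diagonal by diagonal in $\max\{m,n\}$ steps, each with its own switch pattern. Later work treats layered networks, one memristor at a time [4], and obtains parallel writing from different devices and additional wiring [5].

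Two classical ideas reduce the number of patterns without changing the circuit. A decomposition into forests [6] uses about $mn/(m+n)$ patterns and places all information about the target in the voltages. The binary expansion of a matrix, reviewed in [7], uses $b$ patterns for $b$ bits and places all information in the switches. Choosing both together is related to representing given numbers as subset sums of few generators [8], [9], which is the problem of writing a single column exactly with grounded rows.

These works leave open how much can be gained by adapting both the switches and the voltages to the target. We answer this for large $m$, $n$, and $b$. With $\rho=(1/m+1/n+1/b)^{-1}$, our contributions are the following: (1) we show that fewer than $(1-\delta)\rho$ patterns reach only an exponentially small fraction of the targets; (2) we show that $(1+\delta)\rho$ patterns reach all but an exponentially small fraction; (3) we give a bound for every target that is asymptotically within a factor $3/2$ of $\rho$, and sharp when $\max\{m,n,b\}/\min\{m,n,b\}\to\infty$.

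The lower bound is a counting argument, and the main work is to show that this count is attained. To do so, we track the entropy of a randomly driven array while its dimensions and its number of patterns grow together. This adapts the cavity scheme of [10], see also [11]. We further borrow the pinning argument [12], the leftover hash lemma [13], and a doubling argument from the theory of covering codes [14].

Section II gives the model and the main theorem, and Section III proves the lower bound. Section IV contains the entropy estimate, which Section V turns into the upper bounds. Section VI translates the results to memductance values, and Section VII concludes.

*Notation:* Logarithms have base 2, $[n]=\{1,\dots,n\}$, and $\mathrm{vol}$ is Lebesgue measure. Entropy and mutual information are denoted by $H$ and $I$. For a random variable $Y$ in a finite vector space $\mathcal Y$, its *deficiency* given $U$ is
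$$\Delta(Y|U)=\log|\mathcal Y|-H(Y|U).$$
Deficiency is nonnegative, satisfies the chain rule, and does not decrease under further conditioning.

## II. MEMRISTOR NETWORKS

### A. Crossbar arrays with switches

We use the model of [3]. The memristor in row $k\in[m]$ and column $l\in[n]$ has flux $\varphi_{kl}$ and memductance $W_{kl}(\varphi_{kl})$. Its switch is closed if $S_{kl}=1$ and open if $S_{kl}=0$. With column potentials $P^A_l$ and row potentials $P^B_k$, the fluxes evolve in time $\tau$ according to
$$\tfrac{d}{d\tau}\varphi_{kl}=S_{kl}\,(P^A_l-P^B_k). \tag{1}$$

We call $S\in\{0,1\}^{m\times n}$ a *pattern*. Suppose that an experiment uses only the patterns $S_1,\dots,S_r$. Let $a_t$ and $c_t$ be the integrals of $P^A$ and $-P^B$ over the times at which $S=S_t$. By (1), the total change of $\varphi_{kl}$ is
$$\sum_{t=1}^r S_{t,kl}\,(a_{t,l}+c_{t,k}). \tag{2}$$
Conversely, every sum (2) is realized by holding each pattern for one interval with constant potentials. We therefore refer to $a_t$ and $c_t$ simply as potentials.

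### B. Problem statement

A *target* is a desired flux change $x\in[0,1)^{m\times n}$, in a suitable unit of flux.

**Definition 1.** For $b\geq1$, let $r_b(x)$ be the least $r$ for which some sum (2) differs from $x_{kl}$ by at most $2^{-b}$, for all $k$ and $l$.

**Problem 1 (Switching Problem).** Determine $r_b(x)$ for typical targets, and bound it for all targets.

**Remark 1.** Lower bounds on $r_b(x)$ apply to every controller. It may use feedback and unbounded voltages, and it may return to earlier patterns at no cost.

We first record the two classical schemes. View the memristors as the edges of the complete bipartite graph $K_{m,n}$. On a forest, the values $a_l+c_k$ can be prescribed freely, over any abelian group, by solving outward from a root of each tree.

By the theorem of Nash-Williams [6], the edges of a graph split into $r$ forests if and only if every subgraph with $v\geq1$ vertices has at most $r(v-1)$ edges. Since $mn/(m+n-1)$ is nondecreasing in $m$ and $n$, the condition for $K_{m,n}$ is
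$$r(m+n-1)\geq mn. \tag{3}$$
Alternatively, the $t$-th binary digits of $x$ can be written with one pattern and column potentials $2^{-t}$. Hence,
$$r_b(x)\leq\min\left\{\left\lceil \tfrac{mn}{m+n-1}\right\rceil,\ \lceil b\rceil\right\}. \tag{4}$$

To state the main result, define $\rho$ and $\bar\rho$ by
$$\frac1\rho=\frac1m+\frac1n+\frac1b,\qquad \frac1{\bar\rho}=\frac1\rho-\frac1{\max\{m,n,b\}}.$$
These satisfy
$$1\leq\frac{\bar\rho}{\rho}\leq\min\left\{\frac32,\ 1+\frac{\min\{m,n,b\}}{\max\{m,n,b\}}\right\}. \tag{5}$$

**Theorem 1.** For every $\delta\in(0,1)$ there exist $\eta>0$ and $M$ such that, whenever $\min\{m,n,b\}\geq M$,

1. $\mathrm{vol}\{x: r_b(x)\leq(1-\delta)\rho\}\leq 2^{-\eta mnb}$;
2. $\mathrm{vol}\{x: r_b(x)>(1+\delta)\rho\}\leq 2^{-\eta mnb}$;
3. $r_b(x)\leq(1+\delta)\bar\rho$ for every target $x$.

A pattern carries $mn$ switch bits and $m+n$ potentials of $b$ bits each. Together, these make up a fraction $1/\rho$ of the $mnb$ bits of the target. The theorem thus says that, for typical targets, asymptotically all of this information can be used at once.

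## III. COUNTING

The first item of Theorem 1 follows from a bound that holds for all sizes.

**Proposition 1.** For every integer $0\leq r\leq\rho$,
$$\mathrm{vol}\{x:r_b(x)\leq r\}\leq 20^{mn}\,2^{-mnb(1-r/\rho)}.$$

*Proof:* Let $\epsilon=2^{-b}$. For fixed patterns, the sums (2) form a subspace $\mathcal V$ of dimension at most $d=r(m+n)\leq mn$. Take a maximal $\epsilon$-separated subset of $\mathcal V\cap[-2,2]^{m\times n}$ in the maximum norm. Comparing volumes within $\mathcal V$ shows that it has at most $(1+4/\epsilon)^d\leq(5/\epsilon)^d$ points.

Every target within $\epsilon$ of $\mathcal V$ is within $2\epsilon$ of one of these points. There are $2^{rmn}$ choices of patterns, so the total volume is at most
$$2^{rmn}(5/\epsilon)^d(4\epsilon)^{mn}\leq 20^{mn}\,2^{rmn+rb(m+n)-mnb}. \qquad\blacksquare$$

For $b\geq10/\delta$, this proves item 1 with any $\eta\leq\delta/2$.

**Remark 2.** If the patterns are fixed in advance, the factor $2^{rmn}$ disappears, and most targets need about $mn/(m+n)$ patterns or more. If the potentials are fixed in advance, there are at most $2^{rmn}$ outcomes, and most targets need about $b$ or more. When $b$ and $\min\{m,n\}$ are comparable, both must therefore depend on the target in order to attain $\rho$.

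## IV. RANDOMLY DRIVEN ARRAYS

### A. Digits

We first pass to a finite field. Let $z\to\infty$ be a size parameter, and put $\kappa_0=\lceil(\log z)^2\rceil$. Choose a prime $p\in[2^{\kappa_0},2^{\kappa_0+1})$, and write $\mathbb F=\mathbb F_p$ and $\kappa=\log p$. A string of $L$ digits in base $p$ then carries $B=L\kappa$ bits.

An array $y\in\mathbb F^{m\times n\times L}$ is called *$r$-representable* if
$$y_{klj}=\sum_{t=1}^r S_{t,kl}\,(a_{t,lj}+c_{t,kj}) \tag{6}$$
for some $S_{t,kl}\in\{0,1\}$ and $a_{t,lj},c_{t,kj}\in\mathbb F$. Note that all $L$ digits share the same patterns.

**Lemma 1.** Let $B\geq b$ and $r\geq1$. If the array of the first $L$ base-$p$ digits of $x$ is $r$-representable, then $r_b(x)\leq r+L\lceil\log(2r)\rceil$.

*Proof:* Identify $\mathbb F$ with $\{0,\dots,p-1\}$. Over the integers, the right side of (6) equals $y_{klj}+pw_{klj}$ with $0\leq w_{klj}<2r$. The real potentials $\sum_jp^{-j}a_{t,lj}$ and $\sum_jp^{-j}c_{t,kj}$ therefore produce the flux change $\sum_jp^{-j}(y_{klj}+pw_{klj})$.

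For each $j$ and each binary position $i$, apply the pattern formed by the $i$-th bits of the numbers $w_{klj}$, with column potentials $-2^ip^{1-j}$ and grounded rows. What remains is $\sum_jp^{-j}y_{klj}$, which is within $p^{-L}\leq2^{-b}$ of $x_{kl}$. $\blacksquare$

For $B,r=O(z)$, the additional cost in Lemma 1 is $o(z)$.

Now let $X$ be the random array obtained from (6) by choosing all switches and potentials independently and uniformly.

**Theorem 2.** Suppose that $m,n,B\in[z/C,Cz]$ for a constant $C$, and let $\rho'=(1/m+1/n+1/B)^{-1}$. Then there exists $r=\rho'+o(z)$ such that $\Delta(X)=o(z^3)$. The error terms are uniform for fixed $C$.

The proof compares two effects. Enlarging the array increases its deficiency only to the extent that the existing array reveals the switches and potentials. Adding patterns decreases the deficiency by at least the same revealed information. The next two subsections quantify the first effect.

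In these subsections, we allow any sizes $m,n,B=O(z)$ and $r\geq\sqrt z$, and all error terms are uniform. We put $J=\kappa_0^2$, and write $S_{[J]}$, $a_{[J]}$, $c_{[J]}$ for the variables with $t\leq J$. We use two standard facts.

- *Han's inequality* [15]. If $Z=(Z_1,\dots,Z_m)$ has entries in a common space and $H(Z_R|U)$ depends only on the size of $R\subseteq[m]$, then $\Delta(Z_R|U)\leq\frac{|R|}{m}\Delta(Z|U)$. In each use below, the hypothesis holds because permuting the rows preserves the joint distribution and only relabels the conditioning variables.
- *Odlyzko's bound* [16]. A subspace of $\mathbb F^r$ of dimension $d$ contains at most $2^d$ vectors of $\{0,1\}^r$. Indeed, some $d$ coordinates determine the others.

### B. Adding a column

Let $Y$ be the last column of $X$, and let $U$ consist of the other columns. The entries of $Y$ have the form
$$Y_k=s_k(a+c_k)\in\mathbb F^L,\qquad k\in[m].$$
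Here, the row vector $s_k\in\{0,1\}^r$ lists the settings of one switch, and $a,c_k\in\mathbb F^{r\times L}$. The pair $(s,a)$ is independent of $(c,U)$. We first show that a short column is nearly uniform, even if the row potentials are known.

**Lemma 2.** If $r(m+B)\geq mB$, then $\Delta(Y|c)=O(z^{3/2})$.

*Proof:* For $R\subseteq[m]$, let $s_R$ be the matrix with rows $s_k$, $k\in R$, and put
$$u=\max_R\big(\min\{|R|,r\}-\operatorname{rank}s_R\big).$$
If $u\geq v\geq1$, then some $R$ with $|R|\leq r$ has $\operatorname{rank}s_R\leq|R|-v$. In that case, each of $v$ rows of $s_R$ lies in the span of the earlier rows, which has dimension at most $r-v$. By Odlyzko's bound and a union bound over $R$ and these rows, $\Pr(u\geq v)\leq3^m2^{-v^2}$. Hence, $\mathbb Eu=O(\sqrt m)$.

Let $Y'$ be formed from the same $c$ and an independent copy $(s',a')$ of $(s,a)$. Fix $s,s'$, and let $R=\{k:s_k=s'_k\}$. The columns agree on $R$ if and only if $s_R(a-a')=0$, which has probability $2^{-B\operatorname{rank}s_R}$. Given $a,a'$, the differences $Y_k-Y'_k$ for $k\notin R$ are independent and uniform, because of the terms $(s_k-s_k')c_k$. Therefore,
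$$\Pr(Y'=Y\,|\,s)\leq\sum_R2^{-r|R|-B(m-|R|)-B\operatorname{rank}s_R}.$$

We claim that $r|R|+B(m-|R|)+B\min\{|R|,r\}\geq mB$. This is clear for $|R|\leq r$. For $r\leq|R|\leq m$, the left side is affine in $|R|$, and the inequality holds at both endpoints. The sum is thus at most $2^{m-mB+Bu}$. By Jensen's inequality,
$$H(Y|c)=-\mathbb E\log\Pr(Y'=Y\,|\,s,a,c)\geq mB-m-B\,\mathbb Eu. \qquad\blacksquare$$

For a longer column, the deficiency is controlled by what $U$ reveals about the row potentials.

**Lemma 3.** If $\theta=1-r/m-r/B>0$, then
$$\Delta(Y|U)\leq\frac{\theta}{J}\,I(c_{[J]};U)+o(z^2).$$

*Proof:* Put $f=I(c_{[J]};U)/J\leq mB$. Let $E$ consist of the first $m_0=\lfloor rB/(B-r)\rfloor<m$ rows, let $R$ consist of the others, and put $\lambda=|R|/m$. Then
$$r(m_0+B)\geq m_0B,\qquad (1-r/B)\lambda\leq\theta+1/m. \tag{7}$$
By Lemma 2, $\Delta(Y_E|U)\leq\Delta(Y_E|c)=o(z^2)$.

Next, write $Z_k=s_kc_k$, so that $Y_k=s_ka+Z_k$. Fix $k\in R$ and let $V=(U,s_{<k},Z_{<k})$. The matrix $a$ is uniform and independent of $(V,s_k,Z_k)$. Two distinct values of $(s_k,Z_k)$ give the same $Y_k$ with probability at most $2^{-B}$ over $a$.

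Let $\iota=-\log\Pr(Z_k\,|\,V,s_k)$, evaluated at the realized values. Given $V$, the realized pair $(s_k,Z_k)$ has probability $2^{-r-\iota}$. Jensen's inequality over $a$ now gives
$$
\begin{aligned}
H(Y_k|V,a)&\geq-\mathbb E\log(2^{-r-\iota}+2^{-B})\\
&\geq\mathbb E\min\{r+\iota,B\}-1\\
&\geq r+(1-r/B)\,\mathbb E\min\{\iota,B\}-1.
\end{aligned}
$$
Since $\Pr(\iota>B+v)\leq2^{-v}$, we have $\mathbb E\min\{\iota,B\}\geq H(Z_k|V,s_k)-2$. It follows that
$$\Delta(Y_k|U,Y_{<k})\leq\Delta(Y_k|V,a)\leq(1-r/B)\,\Delta(Z_k|V,s_k)+3.$$
The vectors $s_{>k}$ are independent of the variables on the right. Summing over $k\in R$ therefore yields
$$\Delta(Y_R|U,Y_E)\leq(1-r/B)\,\Delta(Z_R|U,s,Z_E)+3m. \tag{8}$$

It remains to bound the last deficiency. For $t\in[J]$, let $Z_R^{(t)}$ be obtained from $Z_R$ by flipping the $t$-th entry of $s_k$ for every $k\in R$. Flipping preserves the distribution of $s$ and leaves $Z_E$ unchanged. Hence, $Z_R^{(t)}$ and $Z_R$ have the same entropy given $(U,s,Z_E)$.

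Moreover, $Z_k^{(t)}-Z_k$ is the $t$-th row of $c_k$, up to a sign determined by $s$. The $J+1$ variables $Z_R,Z_R^{(1)},\dots,Z_R^{(J)}$ and $s$ thus determine $c_{[J],R}$. Using Han's inequality in the second step,
$$
\begin{aligned}
(J+1)H(Z_R|U,s,Z_E)&\geq H(c_{[J],R}|U)-mB\\
&\geq\lambda J(mB-f)-mB.
\end{aligned}
$$
Consequently, $\Delta(Z_R|U,s,Z_E)\leq\lambda f+2mB/J$. Substituting this in (8) and using (7) proves the lemma. $\blacksquare$

By symmetry, Lemma 3 also holds for adding a row, with $\theta=1-r/n-r/B$ and with $a_{[J]}$ in place of $c_{[J]}$.

### C. Adding a digit

Now let $Y\in\mathbb F^{m\times n}$ be the last digit layer of $X$, and let $U$ consist of the other layers. Then $Y=Y^a+Y^c$, where
$$Y^a_{kl}=s_{kl}a_l,\qquad Y^c_{kl}=s_{kl}c_k.$$
Here, $s_{kl}\in\{0,1\}^r$ is a row vector, and $a_l,c_k\in\mathbb F^r$ are the potentials of this layer. They are independent of $(S,U)$, where $S$ denotes the collection of all patterns. We again start with a small array.

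**Lemma 4.** If (3) holds, then $\Delta(Y|S)=o(\kappa z^2)$.

*Proof:* Given $S$, the array $Y$ is uniform on a subspace. By Jensen's inequality, $\Delta(Y|S)\leq\log\big(p^{mn}\Pr(Y=0)\big)$.

For $v\in\mathbb F^r$, let $g(v)$ be the probability that $sv=0$ for uniform $s\in\{0,1\}^r$. Split $K_{m,n}$ into $r$ forests. Along each forest, the vectors $a_l+c_k$ are independent and uniform. Hölder's inequality, with one factor for each forest, gives
$$\Pr(Y=0)=\mathbb E\prod_{k,l}g(a_l+c_k)\leq\big(\mathbb E\,g(v)^r\big)^{mn/r},$$
with $v$ uniform.

Now, $\mathbb E\,g(v)^r=\mathbb E\,p^{-\operatorname{rank}A}$ for a uniform binary $r\times r$ matrix $A$. Exposing its rows one at a time and using Odlyzko's bound,
$$\mathbb E\,p^{-\operatorname{rank}A}\leq\prod_{i=1}^r(p^{-1}+2^{-i})\leq p^{-r}2^{O(\kappa^2)}.$$
Hence, $\Delta(Y|S)=O(mn\kappa^2/r)$, and $\kappa/r\to0$. $\blacksquare$

**Lemma 5.** If $\theta=1-r/m-r/n>0$, then
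$$\Delta(Y|U)\leq\frac{\theta\kappa}{J}\,I(S_{[J]};U)+o(\kappa z^2).$$

*Proof:* Put $f=I(S_{[J]};U)/J\leq mn$ and $K=\lceil\sqrt\kappa\,\rceil$. We first add side information that makes separate experiments nearly independent.

Let $Q=(Y^a,Y^c)$, and let $Q',Q_1,Q_2,\dots$ be copies of $Q$ with the same $S$ and independent potentials. The numbers $h_i=H(Q|U,Q_1,\dots,Q_i)$ are nonincreasing and lie in $[0,2mn\kappa]$. Thus, $h_i-h_{i+1}\leq2mn\kappa/K$ for some $0\leq i<K$. For $V=(U,Q_1,\dots,Q_i)$, this says that
$$I(Q;Q'|V)=o(\kappa z^2). \tag{9}$$
It suffices to bound $\Delta(Y|V)$.

Let $E$ consist of the first $m_0=\lfloor r(n-1)/(n-r)\rfloor<m$ rows, let $R$ consist of the others, and put $\lambda=|R|/m$. Then
$$r(m_0+n-1)\geq m_0n,\qquad(1-r/n)\lambda\leq\theta+1/m.$$
By Lemma 4, $\Delta(Y_E|V)\leq\Delta(Y_E|S)=o(\kappa z^2)$.

The potentials $c_k$ with $k\in R$ do not occur in $(Y^a,Y^c_E)$. The joint distribution of $(Y^c_R,Y^a,Y^c_E,V)$ is therefore unchanged if $Y^c_R$ is taken from $Q'$ instead of $Q$. By (9) and Han's inequality,
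$$
\begin{aligned}
\Delta(Y_R|V,Y_E)&\leq\Delta(Y_R^c|V,Y^a,Y^c_E)\\
&\leq\Delta(Y^c_R|V)+o(\kappa z^2)\\
&\leq\lambda\,\Delta(Y^c|V)+o(\kappa z^2).
\end{aligned}
$$
This gives the first of the following inequalities, and exchanging rows and columns gives the second:
$$
\begin{aligned}
(1-r/n)\,\Delta(Y|V)&\leq\theta\,\Delta(Y^c|V)+o(\kappa z^2),\\
(1-r/m)\,\Delta(Y|V)&\leq\theta\,\Delta(Y^a|V)+o(\kappa z^2).
\end{aligned}
$$
The coefficients on the left add up to $1+\theta$. Furthermore,
$$\Delta(Y^a|V)+\Delta(Y^c|V)\leq\Delta(Y^a,Y^c|V)=\Delta(Y|V)+\Delta(Y^a|Y,V).$$
Adding the two inequalities, we obtain
$$\Delta(Y|V)\leq\theta\,\Delta(Y^a|Y,V)+o(\kappa z^2). \tag{10}$$

Finally, split $[J]$ into $\kappa_0$ groups of size $\kappa_0$. For a group $\{t_0,\dots,t_{\kappa_0-1}\}$ and each $j$, add $2^j$ to entry $t_j$ of every $a_l$, and subtract it from entry $t_j$ of every $c_k$. This preserves the distribution of the potentials and leaves $Y$ and $V$ unchanged. It changes $Y^a$ by $\sum_j2^jS_{t_j}$, which determines the patterns of the group because $2^{\kappa_0}\leq p$.

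Thus, $Y^a$ and its $\kappa_0$ modified versions have equal entropy given $(Y,V)$, and together determine $S_{[J]}$. It follows that
$$(\kappa_0+1)H(Y^a|Y,V)\geq H(S_{[J]}|Y,V)\geq J(mn-f)-2Kmn\kappa.$$
Since $J/(\kappa_0+1)=\kappa-O(1)$, we find $\Delta(Y^a|Y,V)\leq\kappa f+O(Kmn)$. Together with (10), this proves the lemma. $\blacksquare$

### D. Growing the array

With Lemmas 3 and 5 in hand, we return to the theorem.

*Proof of Theorem 2:* Let $T=\lceil\rho'/J\rceil$. For $i\leq T$, let *box $i$* have $\lfloor im/T\rfloor$ rows, $\lfloor in/T\rfloor$ columns, and $\lfloor iL/T\rfloor$ digits. Let $G(i,u)$ be the deficiency of the random array on box $i$ with $r=uJ$ patterns. The chain rule and a comparison of the sizes of the boxes give
$$0\leq G(i,u)-G(i-1,u)=O(Jz^2). \tag{11}$$

Fix $\sqrt z\leq i\leq T$ and $i\leq u<i+\kappa_0$, and let $X$ now denote this array on box $i$. We pass from box $i-1$ to box $i$ by adding single columns, rows, and digits. Since $n/T$, $m/T$, and $L/T$ tend to infinity, their numbers are, up to factors $1+o(1)$,
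$$Jn/\rho',\qquad Jm/\rho',\qquad JL/\rho'.$$

Consider an intermediate box with $m'$ rows, $n'$ columns, and $B'$ bits. The ratios $r/m'$, $r/n'$, $r/B'$ are at least $\rho'/m$, $\rho'/n$, $\rho'/B$, respectively, and exceed these values by $o(1)$. The latter three values add up to one and are bounded away from zero. Hence, the coefficient $\theta$ in Lemmas 3 and 5 is positive. It is at most $\rho'/n$ for a column, $\rho'/m$ for a row, and $\rho'/B$ for a digit.

Each mutual information in these lemmas is at most its value on box $i$, which is $O(Jz^2)$. Summing over all additions, we obtain
$$G(i,u)-G(i-1,u)\leq I(c_{[J]};X)+I(a_{[J]};X)+I(S_{[J]};X)+o(Jz^2).$$
As $c_{[J]}$, $a_{[J]}$, and $S_{[J]}$ are independent, the three terms add up to at most $I(S_{[J]},a_{[J]},c_{[J]};X)$. Given these variables, $X$ is a translate of the random array with $r-J$ patterns. This joint mutual information therefore equals $G(i,u-1)-G(i,u)$, so that
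$$G(i,u)-G(i-1,u)\leq G(i,u-1)-G(i,u)+o(Jz^2). \tag{12}$$

Let $\Sigma_i=\sum_{u=i}^{i+\kappa_0-1}G(i,u)$. Summing (12) over this range of $u$ gives
$$
\begin{aligned}
\Sigma_i-\Sigma_{i-1}\leq{}&\big[G(i,i-1)-G(i-1,i-1)\big]\\
&-\big[G(i,i+\kappa_0-1)-G(i-1,i+\kappa_0-1)\big]+o(\kappa_0Jz^2).
\end{aligned}
$$
By (11) and $\kappa_0\to\infty$, the right side is $o(\kappa_0Jz^2)$.

For $i_0=\lceil\sqrt z\,\rceil$, we have $\Sigma_{i_0}\leq\kappa_0(i_0/T)^3mnB=o(\kappa_0z^3)$. Since $TJ=O(z)$, it follows that $\Sigma_T=o(\kappa_0z^3)$. Hence, $G(T,u)=o(z^3)$ for some $T\leq u<T+\kappa_0$. Box $T$ is the full array and $uJ=\rho'+o(z)$, which completes the proof. $\blacksquare$

## V. WRITING

### A. From entropy to coverage

A deficiency of $o(z^3)$ still allows $X$ to miss most arrays. The following lemma will show that a few additional patterns close this gap.

**Lemma 6.** Let $Y,Y'$ be random elements of $(\mathbb F^L)^N$, each with deficiency at most $\eta NB$, and let $1\leq\ell<L$. Then there exist values $y$ of $Y$ and $y'$ of $Y'$, both of positive probability, and a subspace $\Lambda\subset\mathbb F^L$ of dimension $\ell$, such that $y'_e-y_e\in\Lambda$ for all but at most $\gamma N$ indices $e$, where
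$$\gamma=\frac{4(\eta B+1)}{\ell\kappa}+2^{1-\ell\kappa/4}.$$

*Proof:* Let $\pi:\mathbb F^L\to\mathbb F^{L-\ell}$ be a uniformly random linear surjection, and put $w=\ell\kappa/2$. Consider a distribution $\mu$ on $\mathbb F^L$ with deficiency $d$. Under $\mu$, the function $\log(2^B\mu)$ has mean $d$, and its negative part has mean at most one. The points with $\mu>2^{w-B}$ therefore have total mass at most $(d+1)/w$.

Let $\mu'$ be the restriction of $\mu$ to the other points. Two distinct points have the same image under $\pi$ with probability at most $p^{\ell-L}$. The expected squared Euclidean distance between $\pi\mu'$ and the uniform measure of the same mass is thus at most $\sum\mu'^2\leq2^{w-B}$. By Cauchy–Schwarz, their expected $\ell^1$ distance is at most $2^{-w/2}$. Hence, the expected total variation distance of $\pi\mu$ from uniform is at most
$$(d+1)/w+2^{-w/2}.$$

Apply this to the conditional distribution of $Y_e$ given $Y_{<e}$, and to that of $Y'_e$ given $Y'_{<e}$. By the chain rule, the $2N$ distances have expected sum at most $\gamma N$. Fix a $\pi$ for which this bound holds.

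Now generate $Y$ and $Y'$ together, index by index, each according to its own conditional distribution, coupling $\pi Y_e$ and $\pi Y'_e$ maximally. The expected number of indices with $\pi Y_e\neq\pi Y_e'$ is at most $\gamma N$. Some outcome has at most this many, and we take $\Lambda=\ker\pi$. $\blacksquare$

We will use the lemma with a small constant $\alpha>0$ and
$$\ell=\lceil\alpha L\rceil,\qquad\eta=\alpha^3. \tag{13}$$
For $B$ of order $z$, this gives $\gamma\leq5\alpha^2$ once $z$ is large.

Furthermore, any array with all entries in $\Lambda$ is representable with $(\kappa_0+1)\ell=O(\alpha z)$ patterns and zero row potentials. To see this, expand the entries in a basis $g_1,\dots,g_\ell$ of $\Lambda$ and write the coefficients in binary. The $j$-th bits of the coefficients of $g_i$ form a pattern, which is used with column potentials $2^jg_i$.

### B. Every target

*Proof of Theorem 1, item 3:* By symmetry, let $m\leq n$. If $b\geq n$, then $\bar\rho=mn/(m+n)$ and (4) suffices. Otherwise, $\bar\rho=mb/(m+b)$, and (4) again suffices if $m\leq\delta b$ or $b\leq\delta m/2$.

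In the remaining case, $m$ and $b$ are comparable. Take $z=m$ and $L=\lceil b/\kappa\rceil$. We will find one list of row potentials with which every column in $\mathbb F^{m\times L}$ can be represented.

Start with $\lceil mB/(m+B)\rceil=\bar\rho+o(z)$ patterns. By Lemma 2, their row potentials can be fixed so that the random column $Y$ has deficiency $o(z^2)$. Add $(\kappa_0+1)\ell+\lceil5\alpha^2m\rceil$ patterns with zero row potentials, and let $\mathcal B$ be the set of columns that still cannot be represented.

We claim that $\mathcal B$ has density less than $1/2$. If not, a uniform $Y'\in\mathcal B$ has deficiency at most one. Lemma 6, with $N=m$ and (13), gives a value $y$ of $Y$ and a column $y'\in\mathcal B$ whose difference has at most $5\alpha^2m$ entries outside $\Lambda$. Each of these entries can be written with one pattern, and all other entries with $(\kappa_0+1)\ell$ patterns. This contradicts $y'\in\mathcal B$.

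Next, add a pattern with row potentials $v\in\mathbb F^{m\times L}$ and zero column potential. Closing all switches of the column adds $v$, and opening them adds zero. The unrepresentable columns then lie in $\mathcal B\cap(\mathcal B+v)$. Averaged over $v$, the density of this set is the square of the density of $\mathcal B$. After $O(\log z)$ such steps, with suitable choices of $v$, the density is below $2^{-mB}$, and no unrepresentable column remains.

The row potentials are now fixed, while the switches and column potentials can be chosen separately for each column. Every array is therefore representable with $\bar\rho+O(\alpha z)+o(z)$ patterns, whatever the value of $n$. Lemma 1 and a sufficiently small $\alpha$ prove item 3. $\blacksquare$

### C. Typical targets

*Proof of Theorem 1, item 2:* If $\max\{m,n,b\}\geq(3/\delta)\min\{m,n,b\}$, then (5) and item 3, applied with $\delta/3$, give
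$$r_b(x)\leq(1+\delta/3)^2\rho\leq(1+\delta)\rho$$
for every $x$.

Otherwise, take $z=m$ and $L=\lceil b/\kappa\rceil$. Theorem 2 provides $r=\rho+o(z)$ with $\Delta(X)=o(z^3)$. With the parameters (13), put
$$r'=r+(\kappa_0+1)\ell+\big\lceil\alpha\sqrt{10mn}\,\big\rceil,$$
and let $\mathcal B$ be the set of arrays that are not $r'$-representable.

Suppose that $\mathcal B$ has density at least $2^{-\eta mnB}$. Apply Lemma 6, with $N=mn$, to $X$ and a uniform element of $\mathcal B$. This gives an $r$-representable array $y$ and an array $y'\in\mathcal B$ such that $y'-y$ has at most $5\alpha^2mn$ entries outside $\Lambda$. The entries in $\Lambda$ take $(\kappa_0+1)\ell$ patterns.

The remaining entries form a graph with $q\leq5\alpha^2mn$ edges. Every nonempty subgraph of it has a vertex of degree at most $\sqrt{2q}$. Remove such vertices one at a time, and assign the remaining edges at each removed vertex to different classes. This splits the graph into at most $\sqrt{2q}$ forests, each of which takes one pattern. Hence, $y'$ is $r'$-representable, a contradiction.

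The digits of a uniform target are uniform. By Lemma 1, all targets outside a set of volume $2^{-\eta mnB}\leq2^{-\eta mnb}$ thus satisfy $r_b(x)\leq\rho+O(\alpha z)+o(z)$. Choosing $\alpha$ small in terms of $\delta$, with $\alpha^3\leq\delta/2$, completes the proof of Theorem 1. $\blacksquare$

## VI. APPLICATIONS

### A. Writing memductance values

The writing problem of [3] asks for $|W_{kl}(\varphi_{kl})-W_{d,kl}|\leq\epsilon$, where each $W_{kl}$ is strictly monotone and $\beta$-Lipschitz. For an initial flux $\varphi_0$, we consider the desired values
$$W_{d,kl}=W_{kl}(\varphi_{0,kl}+x_{kl}),\qquad x\in[0,1)^{m\times n}.$$
For a lower bound, the characteristics must not be too flat.

**Assumption 1.** There are constants $\beta\geq\beta_0>0$, independent of the array, such that each $W_{kl}$ is strictly monotone and $\beta$-Lipschitz, and satisfies $|W_{kl}(\varphi)-W_{kl}(\varphi')|\geq\beta_0|\varphi-\varphi'|$ on $[\varphi_{0,kl}-1,\varphi_{0,kl}+2]$.

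**Corollary 1.** Under Assumption 1, Theorem 1 holds with $b=\log(1/\epsilon)$ for the least number of patterns that writes $W_d$ to tolerance $\epsilon$. The constants may depend on $\beta$ and $\beta_0$.

*Proof:* A flux error of at most $\epsilon/\beta$ is sufficient. For $\epsilon<\beta_0$, monotonicity and the lower slope bound show that a flux error of at most $\epsilon/\beta_0$ is necessary. The number of patterns thus lies between $r_{b+\log\beta_0}(x)$ and $r_{b+\log\beta}(x)$. Changing $b$ by a constant changes $\rho$ and $\bar\rho$ by factors $1+o(1)$. $\blacksquare$

Since the exceptional volume is $2^{-\eta mnb}$, the conclusion persists for any distribution of $x$ with density at most $2^{O(mn)}$. This includes desired memductances drawn independently and uniformly from their ranges.

**Remark 3.** Our upper bounds use knowledge of $x$, whereas the controller of [3] does not need to know the functions $W_{kl}$. With exact continuous-time measurements, one extra pattern removes this difference. Close all switches and ground all terminals except one column. Apply the potential $1$ to this column for unit time, followed by $-1$ for unit time. The row currents trace the functions $W_{kl}(\varphi_{0,kl}+\tau)$, $\tau\in[0,1]$, and the fluxes return to their initial values. Repeating this for each column determines $x$.

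### B. Square and wide arrays

The table compares the leading terms of the numbers of patterns in two regimes.

| Scheme | $m=n=b$ | $m=b$, $n/m\to\infty$ |
|---|---|---|
| Diagonals [3] | $n$ | $n$ |
| Binary expansion | $n$ | $m$ |
| Forests | $n/2$ | $m$ |
| Optimum, typical target | $n/3$ | $m/2$ |
| Optimum, worst target | between $n/3$ and $n/2$ | $m/2$ |

The gain over (4) occurs when $b$ is comparable to the shorter side of the array. When $b$ is much smaller or much larger than this side, Proposition 1 shows that the better of the two classical schemes is already asymptotically optimal.

## VII. CONCLUSION

We studied the number of switch patterns needed to write an ideal flux-controlled crossbar array. For large $m$, $n$, and $b$, this number is asymptotically $(1/m+1/n+1/b)^{-1}$ for all but a vanishing fraction of the targets. The lower bound came from a volume estimate, and the upper bound from an entropy inequality for a growing array. The same value holds for the worst target when the ratio between the largest and the smallest of $m,n,b$ tends to infinity.

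Two questions remain for future work. When $m$, $n$, and $b$ are comparable, we have determined the worst case only up to a factor of at most $3/2$. In addition, our proof does not give an efficient procedure for finding the patterns.
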